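\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\dif{\mathrm{d}}
\def\diam{\mathrm{diam}}
\def\sym{\mathrm{sym}}
\def\sB{\mathsf{B}}
\def\sC{\mathsf{C}}
\def\sF{\mathsf{F}}
\def\sG{\mathsf{G}}
\def\sJ{\mathsf{J}}
\def\Gb{\mathsf{G}_{\mathrm{blind}}}
\def\SKL{\Sigma_{\mathrm{KL}}}
\def\SMI{\Sigma_{\mathrm{MI}}}

\title{The Price of Data-Independent Chaining in\\ Information-Theoretic Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the framework of Chu and Raginsky, the couplings that connect the output of a learning algorithm to a prior may depend on the data. In stochastic chaining, the chain is generated from the output alone. We determine what this restriction costs. Let $\sB$ be the largest bias of a given randomized algorithm over processes with subgaussian increments, and let $\sF$ be the largest bias of any algorithm with the same output law. In every finite metric space, an explicit chain that never sees the data gives a mutual information bound of order at most $\sB^{1/3}\sF^{2/3}$. In Hilbert space, and in every space of Markov type $2$, some such chain gives $\sqrt{\sB\sF}$. Both exponents are optimal, and we find the optimal exponent for every $L_r$. As a consequence, on $N$ hypotheses and up to an additive diameter term, the largest gain from data-dependent couplings has order $(\log N)^{1/3}$ in general and $(\log N)^{1/4}$ in Hilbert space. We also show that the rate-distortion integral of an arbitrary randomized algorithm is, up to a universal constant, a lower bound on its worst-case bias.
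\end{abstract}

\section{Introduction}

An algorithm whose output $W$ carries little information about the data $S$ cannot overfit by much \cite{RZ,XR}. Mutual information ignores the geometry of the hypothesis space, and the standard way to bring geometry in is to approach $W$ through a chain of approximations $W_0,W_1,\dots,W_K=W$. Each link is charged its length times the square root of the information it reveals. In \cite{AB,AAV,CSDD} the approximations are quantizations of $W$, and in the stochastic chaining of Zhou, Tian and Liu \cite{ZTL} they are noisy versions of $W$. All these chains are \emph{blind}: they are produced from $W$ with no further access to $S$.

Chu and Raginsky \cite{CR} allow the coupling of $W_k$ and $W_{k-1}$ to depend on $S$, and they obtain stochastic chaining as a special case. This raises a question that appears not to have been studied: \emph{how much can be gained by letting the chain see the data?}

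Existing tightness results do not answer it. Liu \cite{Liu} showed that a rate-distortion integral characterizes the largest expected value of a Gaussian process at a random index with a given law. Proofs through Bayesian estimation appear in \cite{Zadik,KC}, and there are versions with an information constraint \cite{LiuOT} and for Gibbs selection \cite{CRsoft}. These results concern selection rules that are optimized against the process. Here the kernel $P_{W|S}$ is fixed and arbitrary, and we take the worst case over the process.

\subsection{The main idea, informally}

Let $\sB$ be the worst-case bias of the algorithm. Let $\sF\ge\sB$ be the best bound that uses only the law of $W$, and let $\sC$ be the best mutual information bound obtainable from a blind chain. Our main result is
\begin{align}\label{eq:informal}
 \frac{\sB}{\sF}\ \lesssim\ \frac{\sC}{\sF}\ \lesssim\ \Big(\frac{\sB}{\sF}\Big)^{p/(p+2)}
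\end{align}
whenever stationary reversible random walks on the hypothesis space travel at most of order $m^{1/p}$ step lengths in $m$ steps. Every metric space has this property with $p=1$, and Hilbert space has it with $p=2$. Thus, whenever an algorithm has bias much smaller than $\sF$, a blind chain certifies a fixed power of the improvement. No larger power is possible. The upper estimate has two steps.

\begin{itemize}
\item \textbf{Small bias forces compressibility.} If $\sB$ is small, then $W$ can be moved to a nearby $V$ that reveals little about $S$, and this holds at all scales in a summable way. Otherwise, dual solutions of a sequence of transport problems can be assembled into a process with large bias. The move from $W$ to $V$ uses the data.
\item \textbf{A random walk imitates the move blindly.} Without the data we do not know which way to move, but we can walk at random along moves of the same kind and then quantize at rate $H$. The information lost in successive steps adds up to at most $H$. Hence, at some time before $t$, the endpoint reveals at most $H/t$ more about $S$ than $V$ does. The walk has by then traveled at most about $t^{1/p}$ step lengths.
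\end{itemize}
Summing over scales gives $\sC\lesssim t^{1/p}\sB+t^{-1/2}\sF$, and the best $t$ gives \eqref{eq:informal}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Basic definitions.} Throughout, $(T,d)$ is a finite metric space with at least two points, $S$ takes values in a standard Borel space, and $W$ is a random element of $T$ with law $\nu$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. We write $\langle\mu,f\rangle=\int f\,\dif\mu$ and $d_2(U,V)=(\E[d^2(U,V)])^{1/2}$. Let $\psi_2(x)=e^{x^2}-1$ and $\|\xi\|_{\psi_2}=\inf\{c>0:\E[\psi_2(|\xi|/c)]\le1\}$.

A process $(X_w(S))_{w\in T}$ is \emph{admissible} if it is centered and $\|X_u-X_v\|_{\psi_2}\le d(u,v)$ for all $u,v$. Define
\[
 \sB=\sB(S;W):=\sup_{X\text{ admissible}}\E[X_W(S)],\qquad \sF:=\sB(W;W).
\]
The second quantity is a subgaussian version of Fernique's functional. It depends only on $\nu$ and $d$, and it is bounded by the majorizing measure integral in \cite[Thm.~8]{CR}.

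If $W$ is computed from i.i.d.\ samples $Z_1,\dots,Z_n$, we may take $S$ to be the whole sample. We may also take $S$ to be one of the $Z_i$ chosen uniformly at random, in the spirit of \cite{BZV}. With this second choice, $\sB$ is exactly the largest expected generalization error over all real-valued losses $\ell$ for which $\ell(w,Z)-\E[\ell(w,Z)]$ is admissible.

\paragraph{Chains and their costs.} A \emph{chain} is a finite sequence $W_0,\dots,W_K=W$ of random elements of $T$, jointly distributed with $S$, such that $W_0$ is independent of $S$. It is \emph{blind} if it is conditionally independent of $S$ given $W$. Put $d_k=d(W_k,W_{k-1})$ and $W_{\le k}=(W_0,\dots,W_k)$. We consider three costs:
\begin{align*}
 \Gamma&:=\inf_{\rho_1,\dots,\rho_K}\sum_{k=1}^K\Big(\E\Big[d_k\,\psi_2^{-1}\Big(\frac{\dif P_{W_kW_{k-1}|S}}{\dif\rho_k}\Big)\Big]+\langle\rho_k,d\rangle\Big),\\
 \SKL&:=\sum_{k=1}^K\E\Big[d_k\sqrt{D(P_{S|W_{\le k}}\|P_S)}\Big],\qquad
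 \SMI:=\sum_{k=1}^K d_2(W_k,W_{k-1})\sqrt{I(S;W_{\le k})}.
\end{align*}
Here $\rho_k$ ranges over the probability measures on $T\times T$ for which the derivative exists. The cost $\Gamma$ is that of \cite[Thm.~5]{CR}. Let $\sG$ be its infimum over all chains and $\Gb$ its infimum over blind chains. Let $\sC$ be the infimum of $\SMI$ over blind chains.

When $S-W-W_{K-1}-\dots-W_0$ is a Markov chain, $W_{\le k}$ can be replaced by $W_k$, and $\SKL,\SMI$ are the two costs of \cite{ZTL}. Conversely, the histories $W_{\le k}$ of a blind chain always form such a Markov chain. So a blind chain is a stochastic chain in which a hypothesis may be listed several times. If $T$ lies in a space without isolated points, the repetitions can be replaced by arbitrarily small perturbations.

We record some basic comparisons. Proofs of all results are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:basic}
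Every chain satisfies $\sB\le\sqrt2\,\Gamma$ and $\sB\le2\SKL\le2\SMI$. Moreover,
\[
 \sB\le\sF\le2\,\diam(T)\sqrt{\log|T|},\qquad \Gb\le3\big(\sC+\diam(T)\big).
\]
\end{proposition}

\paragraph{Rate-distortion quantities.} Let $V$ range over all random elements of $T$ jointly distributed with $(S,W)$, so that $V$ may use the data. Define
\begin{gather*}
 R_{S;W}(\eps):=\inf\{I(S;V):d_2(W,V)\le\eps\},\qquad
 \sJ(S;W):=\int_0^\infty\sqrt{R_{S;W}(\eps)}\,\dif\eps,\\
 \Lambda_{S;W}(\sigma):=\inf_V\big\{I(S;V)+\sigma^{-2}d_2^2(W,V)\big\}.
\end{gather*}
Rate-distortion functions of this kind were used for upper bounds on the generalization error by Sefidgaran et al.\ \cite{SGRS}. For $S=W$ we get Shannon's rate-distortion function, and $\sJ(W;W)$ is the integral of \cite{Liu}.

\paragraph{Markov type.} For $1\le p\le2$ and $M\ge1$, we say that $T$ satisfies $\mathrm{MT}(p,M)$ if every stationary reversible Markov chain $(\xi_m)_{m\ge0}$ on $T$ obeys
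\[
 d_2(\xi_m,\xi_0)\le M\,m^{1/p}\,d_2(\xi_1,\xi_0),\qquad m\ge1.
\]
This is a second-moment form of Ball's Markov type \cite{Ball}. Every metric space satisfies $\mathrm{MT}(1,1)$. Finite subsets of a space of Markov type $2$ with constant $M$ satisfy $\mathrm{MT}(2,M)$. Examples are Hilbert space with $M=1$ \cite{Ball}, and trees and $L_r$ for $2\le r<\infty$ \cite{NPSS}. Appendix~\ref{app:facts} verifies the other cases we need.

\section{The blinding lemma}\label{sec:blinding}

The following lemma converts perturbations of $W$ that use the data into one that does not.

\begin{lemma}\label{lm:blinding}
Assume $\mathrm{MT}(p,M)$. Let $U,V_1,\dots,V_r$ be random elements of $T$ jointly distributed with $W$, with $d_2(W,V_i)\le\eps$ for all $i$. Let $(\alpha_1,\dots,\alpha_r)$ be a probability vector. For every real $t>0$ there is a kernel $P_{Y|W}$ such that, when $Y$ is drawn from it independently of the $V_i$ given $W$,
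\[
 \sum_{i=1}^r\alpha_i\,I(W;Y|V_i)\le\frac{I(W;U)}{t},\qquad
 d_2(W,Y)\le2Mt^{1/p}\eps+d_2(W,U).
\]
\end{lemma}

The data enter through the following observation. If $Y$ is independent of $(S,V)$ given $W$, then the chain rule and data processing give
\begin{align}\label{eq:split}
 I(S;Y)\le I(S;V)+I(S;Y|V)\le I(S;V)+I(W;Y|V).
\end{align}
So the case $r=1$ produces a blind $Y$ with $I(S;Y)\le I(S;V_1)+I(W;U)/t$. The general case lets us control the information in a whole history $W_{\le k}$.

In the language of privacy, the lemma bounds the gap between ``full data'' and ``output perturbation'' mechanisms. Wang, Basciftci and Ishwar \cite{WBI} studied when this gap vanishes. The telescoping in our proof is borrowed from the entropy method for random walks \cite{KV,BDKY}.

\section{A lower estimate for the worst-case bias}\label{sec:lower}

To apply Lemma~\ref{lm:blinding} we need good perturbations $V$. The next theorem shows that small bias always supplies them.

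\begin{theorem}\label{thm:lower}
For every finite metric space and every pair $(S,W)$,
\[
 2\,\sJ(S;W)\le\int_0^\infty\Lambda_{S;W}(\sigma)\,\dif\sigma\le96\,\sB(S;W).
\]
\end{theorem}

The first inequality is elementary and appears in \cite[Lemma~4]{LiuOT}. The content is in the second, which has no additive term. For $S=W$ and a Euclidean metric, it follows up to the constant from \cite[Thm.~3]{Liu}, where the witnessing process is even Gaussian. Our witness is a bounded process adapted to $P_{W|S}$.

Unlike in the case $S=W$, the bound cannot be reversed. Let $S$ be a fair sign, let $T=\{\pm1\}$ have diameter $1$, and let $W$ be $S$ flipped with probability $1/2-a$. The admissible process $X_w=\frac12\sqrt{\log2}\,Sw$ shows that $\sB\gtrsim a$. But $I(S;W)\le4a^2$ and $R_{S;W}(\sqrt a)=0$, so $\sJ(S;W)\le2a^{3/2}$.

\begin{corollary}\label{cor:gauss}
If $T$ is a subset of Euclidean space and $Z$ is a standard Gaussian vector independent of $(S,W)$, then
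\[
 \int_0^\infty I(S;W+\sigma Z)\,\dif\sigma\le68\,\sB(S;W).
\]
\end{corollary}

Khribch and Ch\'erief-Abdellatif \cite[Thm.~2]{KC} recently bounded the bias of a linear subgaussian process from above in terms of an integral of this form and an integrated Bayes risk. Corollary~\ref{cor:gauss} shows that the integral must be small if the bias is to be small for all admissible processes.

\section{Estimates using blind chains}\label{sec:upper}

We now come to the main result.

\begin{theorem}\label{thm:main}
Assume $\mathrm{MT}(p,M)$ and put $\theta=p/(p+2)$. For every pair $(S,W)$,
\[
 \tfrac12\,\sB\ \le\ \sC\ \le\ 41\,\big(M\,\sJ(S;W)\big)^{\theta}\,\sJ(W;W)^{1-\theta}\ \le\ 2000\,(M\sB)^{\theta}\,\sF^{1-\theta}.
\]
In particular, $\sC\le2000\,\sB^{1/3}\sF^{2/3}$ in every finite metric space, and $\sC\le2000\sqrt{\sB\sF}$ in Hilbert space.
\end{theorem}

The first two inequalities together are a rate-distortion generalization bound that needs no Lipschitz assumption on the loss. Combined with Theorem~\ref{thm:lower}, they also show that three properties of a sequence of algorithms on arbitrary finite metric spaces are equivalent: $\sB=o(\sF)$, $\sJ(S;W)=o(\sF)$, and $\sC=o(\sF)$.

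The chain in Theorem~\ref{thm:main} does not see the realized data, but its design uses the joint law of $(S,W)$. The exponent $1/3$ can be attained without this knowledge, by the exponential mechanism \cite{MT}. Define
\[
 Q_\sigma(y|w):=\frac{\nu(y)\,e^{-d^2(w,y)/\sigma^2}}{Z_\sigma(w)},\qquad
 Z_\sigma(w):=\sum_{y\in T}\nu(y)\,e^{-d^2(w,y)/\sigma^2}.
\]

\begin{theorem}\label{thm:gibbs}
For integers $a<b$, let $W_a$ be constant and let $W_b=W$. For $a<j<b$, draw $W_j$ from $Q_{2^{-j}}(\cdot|W)$, independently of everything else given $W$. Then, for every pair $(S,W)$ with $P_W=\nu$,
\[
 \limsup_{a\to-\infty,\ b\to\infty}\SMI(W_a,\dots,W_b)\le2200\,\sB^{1/3}\sF^{2/3}.
\]
\end{theorem}

So a single chain, determined by $d$ and $\nu$, works for all algorithms with output law $\nu$. Its cost bounds the worst-case bias from above and, through the theorem, from below. The proof rests on the principle that smoothing makes entropies continuous in transport distance \cite{PW}.

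\section{Sharpness of the exponents}\label{sec:sharp}

The extremal algorithm publishes its sample in random order. Let $Z_1,\dots,Z_n$ be i.i.d.\ uniform on $[q]=\{1,\dots,q\}$, let $W\in T=[q]^n$ be a uniformly random permutation of them, and let $S=Z_1$. Let $h(u,v)$ be the fraction of coordinates in which $u$ and $v$ differ, and take $d=h^{1/p}$. This space has diameter $1$, satisfies $\mathrm{MT}(p,1)$, and embeds isometrically in $\ell_p$.

\begin{theorem}\label{thm:sharp}
Let $1\le p\le2$, $n\ge2$ and $q\ge n^6$. In the example above, every blind chain, of any length, satisfies
\[
 \Gamma\ge\tfrac16\sqrt{\log(q/n)},\qquad \SMI\ge\SKL\ge\tfrac1{20}\sqrt{\log(q/n)}.
\]
A chain with one data-dependent link has $\Gamma\le n^{-1/p}\big(\sqrt{\log(1+q)}+1\big)$. Moreover,
\[
 \sB\asymp\sG\asymp n^{-1/p}\sqrt{\log q},\qquad \sC\asymp\Gb\asymp\sqrt{\log q},\qquad \sF\asymp\sqrt{n\log q}.
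\]
\end{theorem}

Here $\sC/\sF\asymp(\sB/\sF)^{p/(p+2)}$, while $\sB/\sF\to0$ as $n\to\infty$. Hence the exponent in Theorem~\ref{thm:main} cannot be increased, even if $\SMI$ is replaced by the smaller cost $\SKL$. In terms of learning, the coupling bound of \cite{CR}, applied to a single training point, gives the correct order of the worst-case generalization error. Every individual-sample stochastic chain \cite[Thm.~2]{ZTL} loses a factor of order at least $n^{1/p}$.

\begin{corollary}\label{cor:Lr}
The largest $\theta$ for which $\sC\le C_r\,\sB^\theta\sF^{1-\theta}$ holds on all finite subsets of $L_r[0,1]$, with $C_r$ depending only on $r$, is
\[
 \frac r{r+2}\quad(1\le r\le2),\qquad \frac12\quad(2\le r<\infty),\qquad \frac13\quad(r=\infty).
\]
\end{corollary}

Finally, we answer the opening question for the cost $\Gamma$ itself. We allow the additive diameter term that is also present in \cite[Thm.~8]{CR}.

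\begin{corollary}\label{cor:price}
For all sufficiently large $N$,
\[
 \sup\ \frac{\Gb}{\sG+\diam(T)}\ \asymp\ (\log N)^{1/(p+2)},
\]
where the supremum is over all pairs $(S,W)$ on spaces with at most $N$ points that satisfy $\mathrm{MT}(p,1)$. In particular, the order is $(\log N)^{1/3}$ over all metric spaces. Over subsets of Hilbert space it is $(\log N)^{1/4}$.
\end{corollary}

\section{Conclusion and future work}

Data-dependent couplings can improve on every blind chain by an unbounded factor. The improvement is limited by a sharp interpolation inequality whose exponent comes from the speed of reversible random walks on the hypothesis space. Two questions remain. We do not know whether the inequality of Theorem~\ref{thm:main}, assumed for a class of spaces, forces a corresponding Markov type. We also do not know whether it holds for chains that are Markov on the finite set $T$ itself, with no repeated hypotheses.

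\appendix

\section{Some elementary facts}\label{app:facts}

\paragraph{Decorrelation.} We use the following consequence of \cite[Lemma~1]{CR}. Suppose that $P_{Y|S}\ll\rho$, that $f,g\ge0$, and that $\E[\psi_2(g(S,y))]\le1$ for each fixed $y$. Then
\begin{align}\label{eq:decor}
 \E[f(Y)g(S,Y)]\le\sqrt2\,\E\Big[f(Y)\,\psi_2^{-1}\Big(\frac{\dif P_{Y|S}}{\dif\rho}(Y)\Big)\Big]+\langle\rho,f\rangle.
\end{align}

\paragraph{Sums and integrals.} If $f\ge0$ is nonincreasing on $(0,\infty)$, comparison on each interval $[2^{j-1},2^j]$ gives
\begin{align}\label{eq:dyadic}
 \sum_{j\in\mathbb Z}2^jf(2^j)\le2\int_0^\infty f(x)\,\dif x.
\end{align}
Let $\mathcal R$ be the set of $(x,\eps)\in(0,\infty)^2$ for which no $V$ has both $I(S;V)\le x^2$ and $d_2(W,V)\le\eps$. Computing its area in the two possible orders gives
\begin{align}\label{eq:area}
 \sJ(S;W)=\mathrm{area}(\mathcal R)=\int_0^\infty\eps_{S;W}(x)\,\dif x,
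\end{align}
where $\eps_{S;W}(x):=\inf\{d_2(W,V):I(S;V)\le x^2\}$.

\paragraph{Markov type.} If $d=h^{1/p}$ for a metric $h$, then Minkowski's inequality and stationarity give $\|h(\xi_m,\xi_0)\|_{L^{2/p}}\le m\|h(\xi_1,\xi_0)\|_{L^{2/p}}$. This is $\mathrm{MT}(p,1)$. The space of Section~\ref{sec:sharp} is of this form, and $w\mapsto(2n)^{-1/p}\sum_{i}e_{(i,w(i))}$ embeds it isometrically in $\ell_p$.

Finite subsets of $L_r$, $1<r<2$, satisfy $\mathrm{MT}(r,M_r)$, by the forward-backward martingale argument of \cite{NPSS}. Indeed, put $\beta(x)=\E[\xi_1|\xi_0=x]$ and write
\[
 \xi_{2m}-\xi_0=\sum_{i<2m,\ i\text{ odd}}\big(\xi_{i+1}-\beta(\xi_i)\big)-\sum_{i<2m,\ i\text{ odd}}\big(\xi_{i-1}-\beta(\xi_i)\big).
\]
The terms of the first sum are martingale differences. By reversibility, so are those of the second, read backward. Each term has $L^2$ norm at most $2d_2(\xi_1,\xi_0)$. Since $L_r$ has modulus of smoothness of power type $r$, its martingale differences $\eta_i$ satisfy Pisier's inequality $\E\|\sum_i\eta_i\|^2\le C_r\E(\sum_i\|\eta_i\|^r)^{2/r}$ \cite[Ch.~10]{Pisier}. Minkowski's inequality in $L^{2/r}$ now gives the claim at even times, and odd times cost one more step.

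\section{Omitted proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:prelims}}

\paragraph{Proof of Proposition~\ref{prop:basic}.} The first two bounds are those of \cite{CR,ZTL}, and we recall the arguments. For admissible $X$ we have $\E[X_W]=\sum_k\E[X_{W_k}-X_{W_{k-1}}]$. Applying \eqref{eq:decor} to each link, with $f=d$ and $g=|X_u-X_v|/d(u,v)$ (where $0/0=0$), gives $\sB\le\sqrt2\,\Gamma$.

A centered $\xi$ with $\|\xi\|_{\psi_2}\le1$ satisfies $\E[e^{\lambda\xi}]\le e^{\lambda^2}$. For $|\lambda|\le1$ this follows from $e^x\le x+e^{x^2}$, and for $|\lambda|>1$ from $\lambda\xi\le(\lambda^2+\xi^2)/2$. The Donsker--Varadhan inequality therefore gives
\[
 \E[X_{W_k}-X_{W_{k-1}}|W_{\le k}]\le2d_k\sqrt{D(P_{S|W_{\le k}}\|P_S)}.
\]
So $\sB\le2\SKL$, and $\SKL\le\SMI$ by Cauchy--Schwarz. Taking $S=W$ and a single link from a constant gives the upper bound on $\sF$. Replacing each $X_w(S)$ by $\E[X_w(S)|W]$ preserves $\E[X_W]$, and it preserves admissibility by Jensen's inequality. Hence $\sB\le\sF$.

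For the last claim, take $\rho_k=P_{W_kW_{k-1}}$. By Cauchy--Schwarz and $x\log(1+x)\le x\log x+1$, the $k$th term of $\Gamma$ is at most
\[
 d_2(W_k,W_{k-1})\Big(\sqrt{I(S;W_k,W_{k-1})+1}+1\Big).
\]
Given a blind chain, let $k_0$ be the last index with $I(S;W_{\le k_0})\le1$, and delete $W_1,\dots,W_{k_0-1}$. The link from $W_0$ to $W_{k_0}$ costs at most $3\,\diam(T)$. Each later link costs at most three times its term in the original $\SMI$. \qed

\subsection{Proofs for Section~\ref{sec:blinding}}

\paragraph{Proof of Lemma~\ref{lm:blinding}.} Let $L$ be an independent index with law $\alpha$, and put $V=(L,V_L)$. Let $W'$ be a conditionally independent copy of $W$ given $V$. The pair $(W,W')$ is exchangeable, so $P:=P_{W'|W}$ is a reversible kernel with stationary law $\nu$. Its step length is
\[
 d_2(W,W')\le2d_2(W,V_L)\le2\eps.
\]
For $m\ge0$, generate $Y_m$ from $W$ with fresh randomness by applying $P$ a total of $m$ times and then applying $P_{U|W}$. Put $a_m=I(W;Y_m)$, so that $a_0=I(W;U)$.

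We have the Markov chain $W'-V-W-Y_m$, and $(W',Y_m)$ has the same law as $(W,Y_{m+1})$. Data processing gives $a_{m+1}\le I(V;Y_m)$. Consequently,
\[
 \sum_i\alpha_iI(W;Y_m|V_i)=I(W;Y_m|V)=a_m-I(V;Y_m)\le a_m-a_{m+1}.
\]
The right-hand sides for $0\le m\le\lceil t\rceil-1$ add up to at most $a_0$. So one of them is at most $a_0/t$, and we take $Y=Y_m$ for that $m$. Since $m<t$, the walk moves at most $2Mt^{1/p}\eps$ in $d_2$. By stationarity, the final application of $P_{U|W}$ moves $d_2(W,U)$. \qed

\subsection{Proofs for Section~\ref{sec:lower}}

\paragraph{Proof of Theorem~\ref{thm:lower}.} If $(x,\sigma x)\in\mathcal R$, then $\Lambda_{S;W}(\sigma)\ge x^2$. The substitution $\eps=\sigma x$ in \eqref{eq:area} thus gives
\[
 \sJ(S;W)\le\int_0^\infty\int_0^{\sqrt{\Lambda_{S;W}(\sigma)}}x\,\dif x\,\dif\sigma=\frac12\int_0^\infty\Lambda_{S;W}(\sigma)\,\dif\sigma.
\]
We prove the second inequality in three steps.

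\emph{Step 1: transport under a density constraint.} For $A\ge1$ and a probability measure $\mu$ on $T$, let $\delta_A(\mu)$ be the least $1$-Wasserstein distance from $\mu$ to a probability measure $\mu'\le A\nu$. We claim that some $1$-Lipschitz $f:T\to[0,\diam(T)]$ satisfies
\begin{align}\label{eq:dual}
 \delta_A(\mu)\le\langle\mu,f\rangle-A\langle\nu,f\rangle.
\end{align}
Kantorovich--Rubinstein duality and the minimax theorem give a $1$-Lipschitz $g$ with $\langle\mu-\mu',g\rangle\ge\delta_A(\mu)$ for every probability measure $\mu'\le A\nu$. Choose a value $c$ of $g$ with $\nu(g>c)\le1/A\le\nu(g\ge c)$, and put $f=(g-c)_+$. There is a probability measure $\mu'\le A\nu$ that is supported on $\{g\ge c\}$ and equals $A\nu$ on $\{g>c\}$. It satisfies $\langle\mu',g\rangle=c+A\langle\nu,f\rangle$. Since $g-c\le f$, \eqref{eq:dual} follows.

Put $A_j=\exp(4^j-1)$ for $0\le j\le j_*$, where $j_*$ is so large that $A_{j_*}\nu(w)\ge1$ on the support of $\nu$. Let $\delta_j=\E[\delta_{A_j}(P_{W|S})]$, and note that $\delta_{j_*}=0$. Apply \eqref{eq:dual} to $\mu=P_{W|S=s}$ and $A=A_j$ to get functions $f_j(s,\cdot)$. These functions and the optimal transport plans can be taken to be solutions of finite linear programs, so they can be chosen measurably in $s$.

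\emph{Step 2: one process for all scales.} We show that
\begin{align}\label{eq:sumdelta}
 \sum_{j=0}^{j_*}2^j\delta_j\le16\,\sB.
\end{align}
Define
\[
 c_j(v)=\min\{x\ge0:\Pr[f_j(S,v)>x]\le1/A_j\},\qquad g_j(s,v)=\big(f_j(s,v)-c_j(v)\big)_+.
\]
Each $f_j(s,\cdot)$ is $1$-Lipschitz, hence so is the quantile $c_j$. Thus $g_j(s,\cdot)$ is $2$-Lipschitz, and $\Pr[g_j(S,v)>0]\le1/A_j$ for every $v$. Also $\Pr[f_j(S,v)\ge c_j(v)]\ge1/A_j$, which gives
\[
 \E[f_j(S,v)]\ge\E[g_j(S,v)]+\frac{c_j(v)}{A_j}\ge\frac{\E[g_j(S,v)]+c_j(v)}{A_j}.
\]
Let $\bar W\sim\nu$ be independent of $S$. Using $\E[c_j(W)]=\E[c_j(\bar W)]$, the last display and \eqref{eq:dual}, we obtain
\begin{align}
 \E[g_j(S,W)]-\E[g_j(S,\bar W)]&\ge\E[f_j(S,W)]-\E[c_j(\bar W)+g_j(S,\bar W)]\nonumber\\
 &\ge\E[f_j(S,W)]-A_j\E[f_j(S,\bar W)]\ \ge\ \delta_j.\label{eq:gain}
\end{align}

Put $G_w=\sum_j2^jg_j(S,w)$, and fix $u,v\in T$. Let $\tau$ be the largest $j$ for which $g_j(S,u)$ or $g_j(S,v)$ is positive, with $\tau=0$ if there is none. Then $|G_u-G_v|\le4\cdot2^\tau d(u,v)$. Moreover $\Pr[\tau=j]\le2/A_j$ for $j\ge1$, so
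\[
 \E[e^{4^\tau/4}]\le e^{1/4}+2\sum_{j\ge1}e^{1-3\cdot4^{j-1}}<2.
\]
Hence $\|G_u-G_v\|_{\psi_2}\le8d(u,v)$. Centering at most doubles this norm, so $X_w=(G_w-\E[G_w])/16$ is admissible. By \eqref{eq:gain}, $16\,\E[X_W]\ge\sum_j2^j\delta_j$, which proves \eqref{eq:sumdelta}.

\emph{Step 3: choosing the scale at random.} Use the optimal transport plans to construct $V_0,\dots,V_{j_*}$ jointly with $(S,W)$. Then $P_{V_j|S}\le A_j\nu$, and $\zeta_j:=d(W,V_j)$ has mean $\delta_j$. Given $\sigma>0$, let $L$ be the least $j$ with $\zeta_j\le2^j\sigma$. It exists because $\zeta_{j_*}=0$. Put $V=V_L$. Then
\begin{align}\label{eq:dist}
 \sigma^{-2}d_2^2(W,V)\le\sum_j\E\big[\sigma^{-2}\zeta_j^2\,\1\{\sigma\ge2^{-j}\zeta_j\}\big].
\end{align}

Conditionally on $S$, let $r_j$ be the density of $\Pr[V\in\cdot\,,L=j|S]$ with respect to $\nu$, and let $r=\sum_jr_j$. Then $0\le r_j\le A_j$, so $r_0\le1$ and $r_0+\dots+r_j\le e^{4^j}$. The function $\phi(x)=x\max(\log x,0)$ vanishes on $[0,1]$ and has slope at most $1+4^j$ on $[0,e^{4^j}]$. Adding the $r_j$ one at a time gives
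\[
 r\log r\le\phi(r)\le\sum_{j\ge1}(1+4^j)\,r_j.
\]
It follows that
\begin{align}\label{eq:info}
 I(S;V)\le\E[D(P_{V|S}\|\nu)]\le\frac54\sum_{j\ge1}4^j\Pr[L=j]\le\frac54\sum_{j=1}^{j_*}4^j\Pr[\zeta_{j-1}>2^{j-1}\sigma].
\end{align}
Now integrate over $\sigma\in(0,\infty)$. The right-hand side of \eqref{eq:dist} contributes $\sum_j2^j\delta_j$, and that of \eqref{eq:info} contributes $5\sum_j2^j\delta_j$. By \eqref{eq:sumdelta}, the total is at most $96\,\sB$. \qed

\paragraph{Proof of Corollary~\ref{cor:gauss}.} Take any $V$, with $Z$ independent of $(S,W,V)$. Comparison with the Gaussian law of $V+\sigma Z$ given $V$ shows that $I(W;W+\sigma Z|V)\le d_2^2(W,V)/(2\sigma^2)$. By \eqref{eq:split}, $I(S;W+\sigma Z)\le\Lambda_{S;W}(\sqrt2\,\sigma)$. Integrate, and note that $96/\sqrt2<68$. \qed

\subsection{Proofs for Section~\ref{sec:upper}}

\paragraph{Proof of Theorem~\ref{thm:main}.} The first inequality is in Proposition~\ref{prop:basic}. The third follows from Theorem~\ref{thm:lower}, applied to $(S,W)$ and to $(W,W)$, since $41\cdot48<2000$. It remains to prove the second.

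Fix $t,\eta>0$ and integers $a<b$ with $4^b\ge\log|T|$. For $a<j<b$, put
\[
 \eps_j=\eps_{S;W}(2^j)+\eta,\qquad \Delta_j=\eps_{W;W}(2^j\sqrt t)+\eta.
\]
Choose $V_j$ and $U_j$, jointly with $(S,W)$, such that
\[
 I(S;V_j)\le4^j,\quad d_2(W,V_j)\le\eps_j,\qquad I(W;U_j)\le4^jt,\quad d_2(W,U_j)\le\Delta_j.
\]
The sequence $\eps_j$ is nonincreasing. So for each $j$ we can apply Lemma~\ref{lm:blinding} to $U_j$ and $(V_i)_{j\le i<b}$, with $\eps=\eps_j$ and weights $\alpha_i\ge2^{-(i-j+1)}$. Draw $W_j$ from the resulting kernel, independently of everything else given $W$. Then
\[
 I(W;W_j|V_i)\le2^{i+j+1}\quad(j\le i<b),\qquad e_j:=d_2(W,W_j)\le2Mt^{1/p}\eps_j+\Delta_j.
\]
Complete this to a blind chain with a constant $W_a$ and with $W_b=W$, so that $e_a\le\diam(T)$ and $e_b=0$.

The $W_j$ are conditionally independent given $(W,V_i)$. Together with \eqref{eq:split}, this gives, for $a<i<b$,
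\[
 I(S;W_{\le i})\le I(S;V_i)+\sum_{a<j\le i}I(W;W_j|V_i)\le4^i+\sum_{j\le i}2^{i+j+1}=5\cdot4^i.
\]
The same bound holds for $i=b$, since $I(S;W_{\le b})=I(S;W)\le\log|T|$. Therefore
\[
 \sC\le\sqrt5\sum_{i=a+1}^b2^i(e_i+e_{i-1})\le3\sqrt5\sum_{j=a}^{b-1}2^je_j.
\]
Let $\eta\to0$ and then $a\to-\infty$. By \eqref{eq:dyadic} and \eqref{eq:area},
\[
 \sC\le12\sqrt5\,Mt^{1/p}\,\sJ(S;W)+6\sqrt5\,t^{-1/2}\,\sJ(W;W).
\]
If either integral vanishes, let $t\to\infty$ or $t\to0$. Otherwise take $t=\big(\sJ(W;W)/(M\sJ(S;W))\big)^{2\theta}$ and use $18\sqrt5<41$. \qed

\paragraph{Proof of Theorem~\ref{thm:gibbs}.} Put $\Phi(\sigma)=-\E[\log Z_\sigma(W)]$. By the Gibbs variational principle,
\[
 \Phi(\sigma)=\min_{P_{Y|W}}\big\{\E[D(P_{Y|W}\|\nu)]+\sigma^{-2}d_2^2(W,Y)\big\},
\]
and $Q_\sigma$ attains the minimum. So $\Phi$ is nonincreasing, and $\Phi(\sigma)\le\min\{\log|T|,\diam(T)^2/\sigma^2\}$. With $\sigma_j=2^{-j}$ and $\Phi_j=\Phi(\sigma_j)$, we have
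\[
 I(W;W_j)\le\Phi_j,\qquad d_2(W,W_j)\le\sigma_j\sqrt{\Phi_j}.
\]
In particular, the costs of the first and last links tend to zero as $a\to-\infty$ and $b\to\infty$.

Let $V$ be jointly distributed with $(S,W)$, put $\eps=d_2(W,V)$, and let $W'$ be a conditionally independent copy of $W$ given $V$. Then $W'\sim\nu$, $I(W;W')\le I(W;V)$, and $d_2(W,W')\le2\eps$. Taking $Y=W'$ in the minimum shows that $\Phi(\sigma)\le\Lambda_{W;W}(\sigma/2)$. By \eqref{eq:dyadic} and Theorem~\ref{thm:lower},
\[
 \sum_j\sigma_j\Phi_j\le384\,\sF.
\]

Generate the chain independently of $(S,V,W')$ given $W$. By convexity of the divergence,
\begin{align*}
 I(W;W_j|V)&\le\E\big[D\big(Q_{\sigma_j}(\cdot|W)\,\|\,Q_{\sigma_j}(\cdot|W')\big)\big]\\
 &=\sigma_j^{-2}\big(d_2^2(W',W_j)-d_2^2(W,W_j)\big)\le\frac{4\eps^2}{\sigma_j^2}+\frac{4\eps\sqrt{\Phi_j}}{\sigma_j}.
\end{align*}
The normalizing constants cancel in the equality because $W$ and $W'$ have the same law. Sum over $j\le i$, using \eqref{eq:split}, conditional independence, and $\Phi_j\le\Phi_i$. For $i<b$ and every $t\ge1$ we get
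\[
 I(S;W_{\le i})\le I(S;V)+\frac{16\eps^2}{3\sigma_i^2}+\frac{8\eps\sqrt{\Phi_i}}{\sigma_i}\le I(S;V)+\frac{25t\eps^2}{\sigma_i^2}+\frac{\Phi_i}{t}.
\]
Since $V$ was arbitrary, $I(S;W_{\le i})\le\Lambda_{S;W}\big(\sigma_i/(5\sqrt t)\big)+\Phi_i/t$. By \eqref{eq:dyadic} and Theorem~\ref{thm:lower} again,
\[
 \sum_{a<i<b}\sigma_iI(S;W_{\le i})\le960\sqrt t\,\sB+384\,\sF/t.
\]
Each interior link has $d_2(W_i,W_{i-1})\le3\sigma_i\sqrt{\Phi_i}$. By Cauchy--Schwarz, the interior links cost at most
\[
 3\sqrt{384\,\sF\,\big(960\sqrt t\,\sB+384\,\sF/t\big)}
\]
in total. Take $t=(\sF/\sB)^{2/3}\ge1$, or let $t\to\infty$ if $\sB=0$. \qed

\subsection{Proofs for Section~\ref{sec:sharp}}

\paragraph{Proof of Theorem~\ref{thm:sharp}.} We can realize the pair as follows: $W$ is uniform on $[q]^n$, $\iota$ is an independent uniform coordinate, and $S=W(\iota)$. Put $\lambda=\log(q/n)$, and let $\sym(w)\subseteq[q]$ be the set of symbols occurring in $w$.

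\emph{One data-dependent link.} Obtain $W_0$ from $W$ by redrawing coordinate $\iota$ uniformly. Then $W_0$ is independent of $S$, and $d(W,W_0)\le n^{-1/p}$. Since $S$ is uniform on $[q]$, we have $\dif P_{WW_0|S}/\dif P_{WW_0}\le q$. The choice $\rho_1=P_{WW_0}$ gives the stated upper bound on $\Gamma$.

\emph{Two facts about blind chains.} Fix a blind chain. Blindness allows us to take $\iota$ independent of the entire chain $W_{\le K}$. With $h_k=h(W,W_k)$, this gives
\begin{align}\label{eq:hit}
 \Pr[S\in\sym(W_k)\,|\,W_{\le K}]\ge1-h_k.
\end{align}
Next, put $r_k=d(W,W_k)\in[h_k,1]$ and $\varphi(r)=r-r^2/2$. By concavity and the triangle inequality, $\varphi(r_{k-1})-\varphi(r_k)\le(1-r_k)d_k\le(1-h_k)d_k$. Since $r_K=0$, every realization and every index $\kappa$ satisfy
\begin{align}\label{eq:path}
 \frac{h_\kappa}2\le\varphi(r_\kappa)\le\sum_{k>\kappa}(1-h_k)\,d_k.
\end{align}

\emph{The cost $\Gamma$.} The function $g(s,u,v)=\sqrt\lambda\,\1\{s\in\sym(u)\}$ satisfies $\E[\psi_2(g(S,u,v))]\le(n/q)e^\lambda=1$. Apply \eqref{eq:decor} to each link, and then use \eqref{eq:hit} and \eqref{eq:path}:
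\[
 \sqrt2\,\Gamma\ge\sqrt\lambda\sum_k\E\big[d_k\1\{S\in\sym(W_k)\}\big]\ge\frac{\sqrt\lambda}2\,\E[h_0].
\]
Since $W_0$ is independent of $S$, \eqref{eq:hit} gives $1-\E[h_0]\le n/q\le1/2$. Thus $\Gamma\ge\sqrt\lambda/6$.

\emph{The cost $\SKL$.} This cost has no term for length alone, so we must also handle long stretches of nearly uninformative links. Let $\pi_k=P_{S|W_{\le k}}$ and $D_k=D(\pi_k\|\pi_0)$, where $\pi_0$ is uniform on $[q]$. For $O\subseteq[q]$ with $|O|\le n$, the Hellinger bound and data processing give, respectively,
\[
 \big|\sqrt{\pi_k(O)}-\sqrt{\pi_0(O)}\big|\le\sqrt{D_k},\qquad \lambda\,\pi_k(O)\le D_k+\log2.
\]
We deduce that
\begin{align}
 |(\pi_k-\pi_0)(O)|&\le3\sqrt{n/q}\,\sqrt{D_k}&&\text{if }D_k\le n/q,\label{eq:quiet}\\
 \pi_k(O)&\le2\sqrt{D_k/\lambda}&&\text{if }D_k>n/q.\label{eq:loud}
\end{align}
The first is immediate from the Hellinger bound. For the second, that bound gives $\pi_k(O)\le4D_k$, and so $\lambda\pi_k(O)^2\le D_k+4D_k\log2\le4D_k$.

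Call $k\ge1$ a \emph{quiet move} if $d_k>0$ and $D_k\le n/q$. This event is determined by $W_{\le k}$. Let $\kappa$ be the last quiet move, with $\kappa=0$ if there is none. Every $k>\kappa$ with $d_k>0$ has $D_k>n/q$. Hence \eqref{eq:path}, \eqref{eq:hit} and \eqref{eq:loud} give
\begin{align}\label{eq:near}
 \E[h_\kappa]\le2\sum_k\E\big[\1\{D_k>n/q\}\,d_k\,\pi_k(\sym(W_k))\big]\le\frac{4\,\SKL}{\sqrt\lambda}.
\end{align}

For a bound in the other direction, put $O_0=\sym(W_0)$. Let $O_k=\sym(W_k)$ if $k$ is a quiet move, and $O_k=O_{k-1}$ otherwise. Then $O_k$ is determined by $W_{\le k}$, and $O_K=\sym(W_\kappa)$. Since $(\pi_k)$ is a martingale,
\[
 \E[(\pi_K-\pi_0)(O_K)]=\sum_{k=1}^K\E\big[(\pi_k-\pi_0)(O_k)-(\pi_k-\pi_0)(O_{k-1})\big].
\]
Only quiet moves contribute, and each of them has $d_k\ge1/n$. By \eqref{eq:quiet}, the sum is at most $6n\sqrt{n/q}\,\SKL$. Since $q\ge n^6$, we have $n\sqrt{n/q}\le q^{-1/4}\le1/\sqrt\lambda$. As $\kappa$ is determined by $W_{\le K}$, \eqref{eq:hit} now gives
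\[
 1-\E[h_\kappa]\le\Pr[S\in O_K]=\E[\pi_K(O_K)]\le\frac nq+\frac{6\,\SKL}{\sqrt\lambda}.
\]
Adding \eqref{eq:near} and using $n/q\le1/2$, we obtain $\SKL\ge\sqrt\lambda/20$.

\emph{Orders of magnitude.} We have $\lambda\ge\frac56\log q$. By the one-link chain and Proposition~\ref{prop:basic},
\[
 \sB\lesssim\sG\lesssim n^{-1/p}\sqrt{\log q},\qquad \sF\le2\sqrt{n\log q}.
\]
Since $\theta/p=(1-\theta)/2$, Theorem~\ref{thm:main} with $M=1$ yields
\[
 \sqrt{\log q}\lesssim\sC\lesssim\sB^\theta\sF^{1-\theta}\lesssim\sqrt{\log q}.
\]
As $1/3\le\theta\le1/2$, the upper estimates for $\sB$, $\sG$ and $\sF$ must all be tight up to universal constants. Finally, $\sqrt\lambda/6\le\Gb\le3(\sC+1)$. \qed

\paragraph{Proof of Corollary~\ref{cor:Lr}.} Put $p=\min(r,2)$ for $r<\infty$, and $p=1$ for $r=\infty$. Finite subsets of $L_r$ satisfy $\mathrm{MT}(p,M_r)$, so Theorem~\ref{thm:main} gives the exponent $p/(p+2)$. The space $L_r[0,1]$ contains $\ell_p$ isometrically, so it contains the examples of Theorem~\ref{thm:sharp}. These exclude every larger exponent. \qed

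\paragraph{Proof of Corollary~\ref{cor:price}.} By Proposition~\ref{prop:basic} and Theorem~\ref{thm:main},
\[
 \Gb\lesssim\diam(T)+\sG^\theta\big(\diam(T)\sqrt{\log N}\big)^{1-\theta}\lesssim(\log N)^{1/(p+2)}\big(\sG+\diam(T)\big).
\]
Conversely, let $n$ be the largest integer with $7n^{1+2/p}\le\log N$, and take $q=\lceil\exp(6n^{2/p})\rceil\ge n^6$ in Theorem~\ref{thm:sharp}. Then $|T|\le N$ and $\sG+\diam(T)\lesssim1$, while $\Gb\gtrsim n^{1/p}\asymp(\log N)^{1/(p+2)}$. For $p=2$ this example lies in Hilbert space. \qed

\end{document}
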